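# Support, Not Contraction: An Exact Dichotomy for Compression Loss in Rate-Limited Dec-POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A rate-limited team acts on a compressed belief that is distorted at every step. Chauhan and Bera (2026) show that the accumulated belief error stays proportional to the distortion $\varepsilon$ when a composite Dobrushin coefficient $\rho$ is below one. They also give a family whose loss over horizon $H$ grows like $\varepsilon H^2$. We determine which behavior occurs in every finite model. Either the belief error is $O(\varepsilon)$ uniformly in time, or its worst case at time $t$ is of order $\min(\varepsilon t,1)$. A finite game on pairs of supports decides the alternative, so only the zero pattern of the kernels matters. The same game decides whether the worst-case loss on tracking tasks is $O(\varepsilon H)$ or $\Theta(\min(\varepsilon H^2,H))$. On the favorable side, a weakly communicating model has loss $O(\varepsilon H)$ on every control task, with no bounded-advantage assumption. The criterion is different from filter stability: a filter can forget its prior exactly in two steps and still have quadratic loss.

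## 1 Introduction

Agents that cannot share all their observations must act on an approximation to the belief those observations would give. Each compression error passes through all later Bayes updates. Whether a small per-step error is affordable over a long horizon depends on what those updates do to it.

Theorem T2 of Chauhan and Bera (2026) gives a sufficient condition. For a stochastic matrix $K$, let $\mathfrak d(K)=\min_{x,y}\sum_z\min(K(x,z),K(y,z))$. For transition kernels $T_a$ and observation kernels $Z_a$, put
$$\rho=\max_a\,(1-\mathfrak d(T_a))(2-\mathfrak d(Z_a)).$$
T2 bounds the belief error by $e_t\le\sum_{j\le t}\rho^{t-j}\varepsilon_j$. If $\rho<1$ and advantages are bounded, the undiscounted loss is linear in $H$. The authors observe nearly linear growth in some models with $\rho>1$ as well. Their theorem does not say which models these are.

**What decides the question.** Suppose that a decoder has put nearly all its weight on wrong states. It recovers if the dynamics carry those states onto the true one. It may also recover if an observation refutes them. After a refutation, however, the new belief is determined by the decoder's tiny residual weights, and these can be rearranged at almost no distortion. We describe this situation by a finite game and prove that the game captures the only obstruction.

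**Contributions:**

1. **An exact dichotomy** (Theorem 1). A decidable condition, *resynchronization*, is necessary and sufficient for horizon-free belief error. No intermediate growth rate occurs.
2. **The corresponding value loss** (Theorem 2). The condition is also necessary and sufficient for linear loss on tracking tasks. Together with weak communication it gives linear loss on all control tasks. Both hypotheses follow from $\rho<1$, so T2's bounded-advantage assumption is unnecessary.
3. **A separation from filter stability** (Section 4.3). Two four-state models with the same dynamics and the same Dobrushin coefficients fall on opposite sides. The one whose filter forgets sooner has quadratic loss.

## 2 Related work

**Approximate belief updates.** The coefficient $\rho$ is due to McDonald and Yüksel (2020). Boyen and Koller (1998) obtain a time-uniform bound when $\mathfrak d(T_a)>0$. They assume that compression adds little relative entropy to the *true* belief, which small total variation distortion does not imply. McAllester and Singh (1999) turn this into a value bound of order $\sqrt\varepsilon$. They also prove that total variation error grows at most linearly in any model, and our Lemma 1 is a version of that bound for expected distortion. Le Gland and Oudjane (2004) obtain time-uniform bounds under two-sided mixing. Kutay et al. (2026) bound the discounted loss of recursive quantization under a one-step sensitivity condition. The time-uniform bounds in these works rest on sufficient conditions.

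**Stability of the exact filter.** Sharp results are available when the only error is a wrong prior; see Chigansky and van Handel (2010) and Mehta (2026). Section 4.3 shows that they do not settle the effect of repeated compression. Our use of a conditional variance as a Lyapunov function follows Kim et al. (2021) and Mehta (2026). We need, and prove, a contraction rate that is uniform over all priors and policies.

**Combinatorial criteria and bounded values.** Without observations, our condition reduces to the ergodicity condition of Wolfowitz (1963). Blondel and Olshevsky (2014) test that condition using pairs of disjoint sets, and Chatterjee et al. (2026) study related conditions for hidden stochastic games. Games on belief supports are standard in qualitative POMDP analysis (Chatterjee et al., 2010). The rankings in our game are lexicographic beliefs in the sense of Blume et al. (1991). Deriving bounded relative values from reachability and forgetting goes back to Platzman (1980). Demirci et al. (2023) obtain such bounds under a contraction condition stronger than $\rho<1$.

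## 3 Method

### 3.1 Setting

The sets of states $\mathbb S$, joint actions $\mathbb A$ and joint observations $\mathbb O$ are finite, and $N=\#\mathbb S$. Put
$$M_{a,o}(s,s')=T_a(s,s')Z_a(s',o).$$
We discard pairs $(a,o)$ with $M_{a,o}=0$ and let $m$ be the smallest positive entry of these matrices. Beliefs are row vectors, $|\cdot|$ is the $\ell_1$ norm, and $\|\cdot\|=\frac12|\cdot|$ is total variation. The Bayes update is $F(b,a,o)=bM_{a,o}/|bM_{a,o}|$.

The initial state $S_0$ has law $\mu$. The joint history is $h_t=(A_0,O_1,\dots,A_{t-1},O_t)$. An independent variable $U$ holds all the randomness of the protocol. The omniscient belief $\beta_t$ is the law of $S_t$ given $(U,h_t)$.

A **deployment** specifies actions $A_t$ and deployed beliefs $\hat\beta_t$ as functions of $(U,h_t)$. This covers any number of agents and any encoders and decoders. As in T2, we impose the support condition $\hat\beta_tM_{A_t,O_{t+1}}\ne0$ almost surely. The distortions and errors are
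$$\varepsilon_0=\mathbb E\|\mu-\hat\beta_0\|,\qquad \varepsilon_t=\mathbb E\|F(\hat\beta_{t-1},A_{t-1},O_t)-\hat\beta_t\|,\qquad e_t=\mathbb E\|\beta_t-\hat\beta_t\|.$$

Rewards lie in $[0,1]$ and are collected at times $0\le t<H$ with discount $\gamma\in(0,1]$. We require $H<\infty$ if $\gamma=1$. There are two kinds of task.

- **Control.** The reward is $r(S_t,A_t)$. Let $J^\star$ and $Q_t$ be the optimal value and action values when all observations are shared. The deployed team plays a maximizer of $Q_t(\hat\beta_t,\cdot)$ and earns $J$. Its sensitivity $\kappa$ is the least common Lipschitz constant, in $\|\cdot\|$, of the maps $b\mapsto Q_t(b,a)-Q_t(b,a')$. Always $\kappa\le2\min(H,(1-\gamma)^{-1})$.
- **Tracking.** The actions follow a prescribed history-dependent policy. The team also makes a decision $D_t$ from a finite set, which earns $r(S_t,D_t)$ and does not affect the dynamics. The best decisions for $\beta_t$ earn $J^\star$, and the best decisions for $\hat\beta_t$ earn $J$. Here we set $\kappa=2$.

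When the kernels do not depend on the action, a tracking task is a control task whose actions are the decisions.

### 3.2 The support game

For $X\subseteq\mathbb S$, write
$$X_{a,o}=\{s':M_{a,o}(s,s')>0\text{ for some }s\in X\}.$$
A *ranking* $\prec$ is a linear order on $\mathbb S$. Set $Y^\prec_{a,o}=Y_{a,o}$ if this set is nonempty. Otherwise set $Y^\prec_{a,o}=\{y\}_{a,o}$, where $y$ is the first state in the ranking with $\{y\}_{a,o}\neq\emptyset$. We call the second case a *fallback*.

A *position* is a pair $(X,Y)$ of disjoint nonempty sets. Think of $X$ as containing the true state and $Y$ as carrying the deployed belief. An adversary chooses an action and a ranking, Nature chooses an observation possible from $X$, and the adversary tries to keep the sets disjoint. Let $W_0$ be the set of all positions, and define
$$W_{j+1}=\Big\{(X,Y)\in W_0:\ \exists\,a,\prec\ \text{ such that }(X_{a,o},Y^\prec_{a,o})\in W_j\text{ whenever }X_{a,o}\neq\emptyset\Big\}.$$

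**Definition.** The model is **resynchronizing** if $W_n=\emptyset$ for some $n\ge1$. The least such $n$ is its *depth*.

The sets $W_j$ decrease and stabilize within $3^N$ steps. The condition can therefore be decided from the zero pattern in time $2^{O(N\log N)}\,\#\mathbb A\,\#\mathbb O$.

## 4 Results

### 4.1 Belief error

For a resynchronizing model of depth $n$, put
$$c=\frac{(m/2)^n}{N},\quad \alpha=\frac{m^{3n}}{128N^3},\quad k=\Big\lceil\frac1\alpha\ln\frac{324}{c}\Big\rceil,\quad L=2kn,\quad C=\frac{1200}{c},\quad \rho_*=2^{-1/L}.$$
Write $\mu_{\min}=\min_s\mu(s)$.

**Theorem 1 (dichotomy).**

*(a) If the model is resynchronizing, then for every prior, every deployment and every $t$,*
$$e_t\le C\sum_{j=0}^t\rho_*^{\,t-j}\varepsilon_j .$$

*(b) If it is not, then for every prior of full support and every $\varepsilon\in(0,1]$ there is a deployment such that, for all $t$,*
$$\varepsilon_t\le\varepsilon\qquad\text{and}\qquad e_t\ge\frac{\mu_{\min}}8\min\big(\varepsilon(t+1),1\big).$$

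Every model satisfies $e_t\le4\sum_{j\le t}\varepsilon_j$ (Lemma 1), so the order in (b) is exact. In particular, if the worst-case value of $\sup_te_t$ tends to zero with $\varepsilon$ at all, it does so at least linearly.

### 4.2 Value loss

Let $R$ be the set of states that can be reached from every state under some action sequence. Call a nonempty set *holdable* if each of its states has an action that keeps the next state in the set with probability one. The model is **weakly communicating** if every holdable set meets $R$. This is a form of the usual MDP condition (Puterman, 1994), and it involves only the $T_a$.

**Theorem 2 (compression loss).**

*(a) In a resynchronizing model, every control task and every tracking task satisfies*
$$J^\star-J\le\frac{C\kappa}{1-\gamma\rho_*}\sum_{t<H}\gamma^t\varepsilon_t .$$

*(b) If the model is also weakly communicating, then $\kappa$ is bounded by a constant depending only on $N$, $m$ and $n$. Hence $J^\star-J=O(H\sup_t\varepsilon_t)$, uniformly over rewards, priors and discounts.*

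*(c) If the model is not resynchronizing and $\mu$ has full support, there is a tracking task with the following property. For each $\varepsilon\in(0,1]$, some deployment has $\sup_t\varepsilon_t\le\varepsilon$ and, for $\gamma=1$ and every $H$,*
$$J^\star-J\ge\frac{\mu_{\min}}{32}\min(\varepsilon H^2,H).$$
*No tracking task loses more than $\min(8\varepsilon H^2,H)$ at this distortion.*

### 4.3 Which models resynchronize

**Proposition 3.**

*(a) If $\mathfrak d(T_a)>0$ for every $a$, the model is weakly communicating and has depth one, whatever the observation kernels. This includes all models with $\rho<1$.*

*(b) If all entries of every $Z_a$ are positive, the model is resynchronizing exactly when, for some $n$, every product $T_{a_1}\cdots T_{a_n}$ has positive Dobrushin coefficient.*

Once sensors can rule states out, mixing no longer decides the question. In the following uncontrolled models the state space is $\mathbb Z_4$, and the observation is a label of the current state. All three have $\rho=2$.

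| dynamics | labels of $0,1,2,3$ | exact filter | worst tracking loss |
|---|---|---|---|
| $s\to s+1$ | $1,0,0,0$ | knows the state after three steps | $O(\varepsilon H)$ |
| $s\to s+1$ | $0,0,1,1$ | knows the state after two steps | $\Theta(\min(\varepsilon H^2,H))$ |
| $s\to s$ or $s+1$, equally likely | $0,1,0,1$ | unstable (Kaijser, 1975) | $\Theta(\min(\varepsilon H^2,H))$ |

In the first model, Nature follows any state of $X$ until the label $1$ appears. Both sets then equal $\{0\}$, so the depth is at most four.

In the second, take a position $(\{x\},\{y\})$. Exactly one state $y'\ne x$ has the same next label as $x$, and the adversary ranks it first. The next position is $(\{x+1\},\{y'+1\})$, so the adversary can continue forever.

In the third, the positions $(\{x\},\{x+2\})$ lead only to one another. Since $\mathfrak d(T^2)>0$ here, one-step mixing in Proposition 3(a) cannot be replaced by two-step mixing.

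## 5 Discussion and limitations

- **The constants are large.** We have not optimized them, and our bounds can be doubly exponential in $N$. When $\rho<1$, the belief-error constant of T2 is dimension-free and should be preferred.
- **Distortion is an expectation.** The upper bounds therefore also cover pathwise distortion bounds. The lower bound uses a rare large error, and we do not classify models under a pathwise bound.
- **The lower bound is a worst case over decoders.** It shows what a distortion guarantee can certify. A well-designed protocol at a given bit rate may do better.
- **The value converse is for tracking.** When actions affect the dynamics and are chosen greedily, a particular reward may never lead the team to the adversary's actions. For those tasks we prove sufficiency only.

## 6 Conclusion

In a finite model, compression errors can accumulate exactly when a wrong support can be kept apart from the true one forever. This can be read from the zero pattern of the kernels. If it is impossible, the effect of each error decays exponentially, even while further errors are being made. If it is possible, the quadratic tracking loss already occurs in that model.

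## Appendix A: Proofs

### A.1 Two estimates that hold in every model

**Reduction.** The upper bounds on $e_t$ are linear in the distortions, so we may condition on $U$. The actions then follow a deterministic policy, which we extend arbitrarily to null histories. Let $\mathcal H_t$ be the histories of length $t$ that follow this policy, and let $M_h$ be the product of the matrices along $h$. When $\nu M_h\neq0$, write $\nu^h=\nu M_h/|\nu M_h|$.

Let $u$ be the uniform belief. Replace $\hat\beta_t$ by $(1-\eta)\hat\beta_t+\eta u$, and by $u$ on null histories. By the support condition, each $e_t$ and $\varepsilon_t$ is continuous at $\eta=0$. It thus suffices to treat **decoders**, meaning families of full-support beliefs $b_h$ indexed by the histories of a policy. Put
$$d_{hao}=\|F(b_h,a,o)-b_{hao}\|.$$
The continuation of a decoder after any history is again a decoder.

**A distance that ignores normalization.** For a signed vector $\xi$ and a belief $b$, let
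$$\Gamma(\xi,b)=\min_{z\in\mathbb R}|\xi-zb|.$$
This is a seminorm in $\xi$. It is at most $|\xi|$, so every minimizer has $|z|\le2|\xi|$. For a belief $p$ we have $|z-1|\le|p-zb|$, and therefore
$$\|p-b\|\le\Gamma(p,b)\le2\|p-b\|.\tag{1}$$
Define
$$\mathrm{Err}_\ell(\xi)=\sum_{h\in\mathcal H_\ell}\Gamma(\xi M_h,b_h),\qquad \mathrm{Cost}_\ell(\xi)=\sum_{t=1}^\ell\sum_{h\in\mathcal H_t}|\xi M_h|\,d_h .$$
The first is a seminorm. We use the second only for $\xi\ge0$, where it is additive, homogeneous and monotone. For the prior $\mu$ we have $e_\ell\le\mathrm{Err}_\ell(\mu)$ and $\mathrm{Cost}_\ell(\mu)=\sum_{t=1}^\ell\varepsilon_t$.

**Lemma 1 (linear drift).** *For $\xi\ge0$,*
$$\mathrm{Err}_\ell(\xi)\le\Gamma(\xi,b_\emptyset)+4\,\mathrm{Cost}_\ell(\xi).$$
*Consequently every deployment satisfies $e_t\le2\varepsilon_0+4\sum_{j=1}^t\varepsilon_j$.*

*Proof.* Let $z$ attain $\Gamma(\xi,b)$. Since $bM_{a,o}$ is a multiple of $F(b,a,o)$,
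$$\sum_o\Gamma\big(\xi M_{a,o},F(b,a,o)\big)\le\sum_o|(\xi-zb)M_{a,o}|\le\Gamma(\xi,b).$$
The bound on minimizers gives $\Gamma(\xi',b'')\le\Gamma(\xi',b')+4|\xi'|\,\|b'-b''\|$ for any vector $\xi'$ and beliefs $b',b''$. Apply these two inequalities at each history and sum. The last assertion follows from (1). ∎

The next lemma lets us charge distortion under an auxiliary law and then return to the true one.

**Lemma 2 (change of measure).** *Fix a policy, a length $\ell$, a full-support belief $\nu$, vectors $\xi,\omega\ge0$ and numbers $K_0,K_1\ge0$. Suppose that every decoder with $b_\emptyset=\nu$ satisfies*
$$\mathrm{Err}_\ell(\xi)\le K_0+K_1\mathrm{Cost}_\ell(\xi+\omega).$$
*Then for each $\theta>0$, every such decoder satisfies*
$$\mathrm{Err}_\ell(\xi)\le K_0+\theta|\omega|+K_1(1+1/\theta)\,\mathrm{Cost}_\ell(\xi).$$

*Proof.* Call a history *rare* if it has a nonempty prefix $h$, possibly itself, with $|\xi M_h|<\theta|\omega M_h|$. No minimal rare history is a prefix of another. Hence the rare histories in $\mathcal H_\ell$ have total $\xi$-mass at most $\theta|\omega|$.

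Given a decoder $b$, define $b'$ to agree with it on histories that are not rare. On rare histories put $b'_{hao}=(1-\eta)F(b'_h,a,o)+\eta u$. Using primes for this new decoder, we have
$$\mathrm{Err}_\ell(\xi)\le\mathrm{Err}'_\ell(\xi)+\theta|\omega|.$$
On rare histories $d'_h\le\eta$. On all other nonempty histories, $d'_h=d_h$ and $|(\xi+\omega)M_h|\le(1+1/\theta)|\xi M_h|$. Therefore
$$\mathrm{Cost}'_\ell(\xi+\omega)\le(1+1/\theta)\,\mathrm{Cost}_\ell(\xi)+\eta\ell|\xi+\omega|.$$
Apply the hypothesis to $b'$ and let $\eta\to0$. ∎

### A.2 Theorem 1(a): resynchronization gives exponential decay

Assume that the model has depth $n$. We use the game twice. It first shows that an exact filter with appreciable weight on the true state corrects itself. It then shows that a decoder must acquire such weight or pay distortion.

**Lemma 3 (forcing).** *From any position, and for any history-dependent choice of actions and rankings, some history of length at most $n$ makes the two sets intersect.*

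*Proof.* We show that from a position outside $W_j$, at most $j$ steps suffice. For $j=0$ there is no such position. From a position outside $W_{j+1}$, any action and ranking admit an observation whose successor sets are nonempty and do not form an element of $W_j$. Either they intersect or the induction hypothesis applies. ∎

**Lemma 4 (uniform variance contraction).** *Fix a policy, any belief $\nu$, and $f:\mathbb S\to\mathbb R$. With $S_0\sim\nu$, put*
$$f_t=\mathbb E[f(S_0)\mid h_t,S_t],\qquad g_t=\mathbb E[f(S_0)\mid h_t],\qquad v_t=\mathbb E(f_t-g_t)^2 .$$
*Then $v_t\le(1-\alpha)^{\lfloor t/n\rfloor}v_0$.*

*Proof.* We may assume that $f$ has mean zero. By orthogonality of conditional expectations,
$$v_0-v_t=\mathbb E(f(S_0)-f_t)^2+\mathbb Eg_t^2\ge0.\tag{2}$$
Given $h_t$, the Markov property shows that $f_{t+j}$ and $g_{t+j}$ are the corresponding $j$-step quantities for the prior $\nu^{h_t}$ and the function $s\mapsto\mathbb E[f(S_0)\mid h_t,S_t=s]$. It therefore suffices to prove $v_0-v_n\ge\alpha v_0$ when $v_0>0$.

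Choose $x$ with $\nu(x)f(x)^2\ge v_0/N$. Replacing $f$ by $-f$ if needed, assume $f(x)>0$. Put
$$q=m^n,\qquad w=\Big(\frac q{4N}\Big)^2,\qquad Y=\{y:\ f(y)\le f(x)/2,\ \nu(y)\ge w\nu(x)\}.$$
There is a history $h\in\mathcal H_n$, possible from $x$, with one of two properties:

1. some state $s$ is reachable along $h$ both from $x$ and from some $y\in Y$;
2. $h$ is impossible from every state of $Y$.

This is clear if $Y$ is empty. Otherwise apply Lemma 3 to $(\{x\},Y)$ with any fixed ranking. The resulting history has property 1 if no fallback occurs, and property 2 if one does. Extend it to length $n$ along a possible path, taken from the common state in the first case.

*Case 1.* The events $\{S_0=x,h_n=h,S_n=s\}$ and $\{S_0=y,h_n=h,S_n=s\}$ each have probability at least $qw\nu(x)$. The variable $f_n$ has the same value on both, while $f(x)-f(y)\ge f(x)/2$. Thus
$$\mathbb E(f(S_0)-f_n)^2\ge qw\,\nu(x)f(x)^2/8\ge\alpha v_0 .$$

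*Case 2.* Call a state *high* if $f>f(x)/2$ there, and *light* if it is neither high nor in $Y$. Only high and light initial states can produce $h$. Let
$$G=\mathbb P(h_n=h,\ S_0\text{ high})\ge q\nu(x).$$
The light states have total mass at most $Nw\nu(x)\le G$, so $\mathbb P(h_n=h)\le2G$. By Cauchy–Schwarz and the choice of $x$,
$$\mathbb E\big[\,|f(S_0)|;\ S_0\text{ light}\big]\le\sqrt{Nw\nu(x)v_0}\le N\sqrt w\,\nu(x)f(x)\le Gf(x)/4 .$$
Hence $\mathbb E[f(S_0);h_n=h]\ge Gf(x)/4$, and
$$\mathbb Eg_n^2\ge\frac{(Gf(x)/4)^2}{2G}\ge\frac{q\,v_0}{32N}\ge\alpha v_0 .$$
In both cases (2) completes the proof. ∎

Write $\mathbb P_x$ for the law with $S_0=x$. By the choice of $k$,
$$(1-\alpha)^k\le c/324.\tag{3}$$

**Lemma 5 (the true state regains weight).** *For any decoder, let $\sigma$ be the first $t\ge0$ with $b_{h_t}(S_t)\ge c$. Then for every $x$,*
$$\mathbb P_x(\sigma>kn)\le\frac1{18}+\frac1c\,\mathrm{Cost}_{kn}(\delta_x).$$

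*Proof.* We first show that, with probability at least $m^n$, either $\sigma\le n$ or $d_{h_t}\ge c$ for some $1\le t\le n$.

Let $y_0$ maximize $b_\emptyset$. If $y_0=x$, then $\sigma=0$. Otherwise start the game at $(\{x\},\{y_0\})$. At each history use the policy's action and rank the states by decreasing decoder weight. Lemma 3 gives a history $h$ of length $j\le n$, with associated sets $(X_t,Y_t)$, and a state $s\in X_j\cap Y_j$. The event $\{h_j=h,S_j=s\}$ has $\mathbb P_x$-probability at least $m^n$.

Suppose that all distortions along $h$ are below $c$. We claim that at each time $t\le j$ the decoder gives every state of $Y_t$ weight at least $c_t=(m/2)^t/N$. This holds for $t=0$. For the induction step, let $b$ be the decoder's belief at time $t$ and $(a,o)$ the next step of $h$.

- Without a fallback, $F(b,a,o)\ge mc_t$ on $Y_{t+1}$, because $|bM_{a,o}|\le1$.
- With a fallback to $y$, the ranking gives $|bM_{a,o}|\le Nb(y)$. Hence $F(b,a,o)\ge m/N\ge mc_t$ on $Y_{t+1}$.

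Now $mc_t=2c_{t+1}$, and the distortion changes each coordinate by less than $c\le c_{t+1}$. This proves the claim, and so $b_h(s)\ge c$.

Apply this argument conditionally in $k$ successive blocks. The probability that $\sigma>kn$ while all distortions up to time $kn$ are below $c$ is at most $(1-m^n)^k$. This is at most $1/18$, by (3) and $\alpha\le m^n$. By Markov's inequality, some distortion reaches $c$ with probability at most $\mathrm{Cost}_{kn}(\delta_x)/c$. ∎

**Lemma 6 (recovery from any belief).** *For every decoder and every $\xi\ge0$,*
$$\mathrm{Err}_L(\xi)\le\frac{|\xi|}6+\frac{77}c\,\mathrm{Cost}_L(\xi).$$

*Proof.* By subadditivity it suffices to treat $\xi=\delta_x$.

First suppose that $\nu=b_\emptyset$ has $\nu(x)\ge c$, and let $\ell\ge kn$. Apply Lemma 4 to $f=\mathbf 1_{\{x\}}/\nu(x)$, for which $v_0\le1/c$. On the history $h$, the variable $g_\ell$ equals $g(h)=|\delta_xM_h|/|\nu M_h|\le1/c$, where $0/0=0$. By (3),
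$$\sum_{h\in\mathcal H_\ell}|\delta_xM_h-g(h)\,\nu M_h|=\mathbb E|f_\ell-g_\ell|\le\sqrt{v_\ell}\le\frac1{18}.$$
The seminorm property and Lemma 1 now give
$$\mathrm{Err}_\ell(\delta_x)\le\frac1{18}+\frac1c\,\mathrm{Err}_\ell(\nu)\le\frac1{18}+\frac4c\,\mathrm{Cost}_\ell(\delta_x+\nu).$$
This holds for every decoder starting at $\nu$. Lemma 2 with $\omega=\nu$ and $\theta=1/18$ yields
$$\mathrm{Err}_\ell(\delta_x)\le\frac19+\frac{76}c\,\mathrm{Cost}_\ell(\delta_x).\tag{4}$$

Now let the decoder be arbitrary. For $h'\in\mathcal H_t$ with $t\le kn$, put $\pi(h',s)=\mathbb P_x(\sigma=t,h_t=h',S_t=s)$. Set $\pi=0$ on longer histories. By the Markov property, each $h\in\mathcal H_L$ satisfies
$$\delta_xM_h=\sum_{h=h'h''}\sum_s\pi(h',s)\,\delta_sM_{h''}+\chi_h ,$$
where $\chi_h\ge0$ and $\sum_h|\chi_h|=\mathbb P_x(\sigma>kn)$.

Whenever $\pi(h',s)>0$, we have $b_{h'}(s)\ge c$ and at least $kn$ steps remain. So (4) applies to the continuation after $h'$. The weights $\pi$ sum to at most one. The weighted continuation costs sum to
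$$\mathbb E_x\Big[\mathbf 1\{\sigma\le kn\}\sum_{\sigma<t\le L}d_{h_t}\Big]\le\mathrm{Cost}_L(\delta_x).$$
By subadditivity,
$$\mathrm{Err}_L(\delta_x)\le\mathbb P_x(\sigma>kn)+\frac19+\frac{76}c\,\mathrm{Cost}_L(\delta_x).$$
Lemma 5 completes the proof. ∎

**Proof of Theorem 1(a).** We apply Lemma 6 only to the mass on which the true and deployed beliefs disagree. Let $\nu=b_\emptyset$, and split $\mu-\nu=\zeta_+-\zeta_-$ into its positive and negative parts. Then $|\zeta_\pm|=e_0$. Both $\nu$ and $\zeta_++\zeta_-$ are at most $\mu+\zeta_-$ coordinatewise. By Lemmas 1 and 6,
$$\mathrm{Err}_L(\mu)\le\mathrm{Err}_L(\nu)+\mathrm{Err}_L(\zeta_+)+\mathrm{Err}_L(\zeta_-)\le\frac{e_0}3+\frac{81}c\,\mathrm{Cost}_L(\mu+\zeta_-).$$
This holds for every decoder starting at $\nu$. Lemma 2 with $\omega=\zeta_-$ and $\theta=1/6$ gives
$$e_L\le\frac{e_0}2+\frac{567}c\,\mathrm{Cost}_L(\mu).$$
The prior and the decoder were arbitrary. Conditioning on $h_t$ and averaging therefore gives
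$$e_{t+L}\le\frac{e_t}2+\frac{567}c\sum_{j=t+1}^{t+L}\varepsilon_j .\tag{5}$$
Write $t=iL+t_0$ with $0\le t_0<L$. Bound $e_{t_0}$ by Lemma 1 and apply (5) $i$ times. Each $\varepsilon_j$ enters with coefficient at most $567/c$ and is then halved at least $(t-j)/L-1$ times. Its final coefficient is at most $(1134/c)\rho_*^{\,t-j}$. ∎

### A.3 Theorems 1(b) and 2(c): a winning adversary gives a persistent error

Suppose that the model is not resynchronizing. The sets $W_j$ stabilize at a nonempty set $W$. For each position in $W$, fix an action and a ranking that keep all possible successors in $W$.

**The policy.** Choose $(X_0,Y_0)\in W$ and update both sets along the actual history. Use the fixed action and ranking while $X_t\ne\emptyset$, and any constant choice afterwards. The set $Y_t$ is always nonempty and disjoint from $X_t$. If $S_0\in X_0$, then $S_t\in X_t$ for all $t$. Hence
$$\mathbb E\,\beta_t(X_t)=\mathbb P(S_t\in X_t)\ge\mu_{\min}.\tag{6}$$

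**A wrong belief that is cheap to maintain.** Let $p_0$ be uniform on $Y_0$. Put $p_{t+1}=F(p_t,A_t,O_{t+1})$ if there is no fallback, and $p_{t+1}=F(\delta_y,A_t,O_{t+1})$ if there is a fallback to $y$. The support of $p_t$ is exactly $Y_t$. If $y_1\prec\dots\prec y_N$ is the ranking at time $t$, define the full-support belief
$$p_t^\eta\ \propto\ p_t+\sum_{i=1}^N\eta^i\delta_{y_i}.$$
As $\eta\to0$ we have $p_t^\eta\to p_t$. Also $F(p_t^\eta,A_t,O_{t+1})\to p_{t+1}$, because the lowest power of $\eta$ that survives the observation dominates. Put $\lambda=\mu_{\min}/(2N)$. There are finitely many histories of each length, so we can choose $\eta_t>0$ that makes both distances smaller than $\min(\varepsilon/4,\lambda)$ on all of them.

**The deployment.** Use $U$ to draw an independent time $\tau$ with $\mathbb P(\tau=t)=(\varepsilon/2)(1-\varepsilon/2)^t$ for $t\ge0$. Set $\hat\beta_t=\beta_t$ for $t<\tau$ and $\hat\beta_t=p_t^{\eta_t}$ for $t\ge\tau$. The support condition holds. The distortion is zero before $\tau$, at most one at $\tau$, and at most $\varepsilon/2$ afterwards. Thus $\varepsilon_t\le\varepsilon$. Moreover,
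$$\mathbb P(\tau\le t)\ge1-e^{-\varepsilon(t+1)/2}\ge\tfrac14\min(\varepsilon(t+1),1).\tag{7}$$

On $\{\tau\le t\}$ we have $\hat\beta_t(X_t)<\lambda$. Since $\tau$ is independent of the history, (6) gives $e_t\ge\mathbb P(\tau\le t)(\mu_{\min}-\lambda)$. With (7), this proves Theorem 1(b).

**The task.** Prescribe the policy above. A decision is a set $D\subseteq\mathbb S$ of states to rule out, with reward
$$r(s,D)=\tfrac12\big(1+\lambda\,\#D-\mathbf 1\{s\in D\}\big)\in[0,1].$$
Under a belief $b$ its mean is $\frac12+\frac12\sum_{s\in D}(\lambda-b(s))$. On $\{\tau\le t\}$, every best decision for $\hat\beta_t$ therefore contains $X_t$. Deleting $X_t$ from it changes the mean reward under $\beta_t$ by at least $\frac12(\beta_t(X_t)-\mu_{\min}/2)$.

By (6) and (7), the expected loss at time $t$ is at least $\frac{\mu_{\min}}{16}\min(\varepsilon(t+1),1)$. For $t<H$, this minimum is at least $\frac{t+1}H\min(\varepsilon H,1)$. Summing gives the lower bound in Theorem 2(c).

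In any tracking task the expected loss at time $t$ is at most $\min(2e_t,1)$. Lemma 1 then gives the upper bound. ∎

### A.4 Theorem 2(a) and (b): from belief error to value

**Part (a).** For a control task, telescoping the Bellman equation gives
$$J^\star-J=\sum_{t<H}\gamma^t\,\mathbb E\big[\max_aQ_t(\beta_t,a)-Q_t(\beta_t,A_t)\big].$$
Since $Q_t(\hat\beta_t,a)-Q_t(\hat\beta_t,A_t)\le0$ for all $a$, each expectation is at most $\kappa e_t$. The same bound holds for tracking, with the mean reward in place of $Q_t$. Insert Theorem 1(a) and exchange the sums. ∎

**Part (b).** It suffices to treat control tasks with $H<\infty$, since discounted action values converge as $H\to\infty$. Let $V^j(\nu)$ be the optimal value from belief $\nu$ with $j$ steps remaining. It is a maximum of linear functions with coefficients in $[0,j]$. Let $\Lambda$ be the largest Lipschitz constant of $V^j$ over $j\le H$, and $\Sigma$ the largest value of $\max V^j-\min V^j$. Then $\Sigma\le\Lambda<\infty$.

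Let $\ell$ be the least integer with $C\rho_*^\ell\le1/4$. Suppose that $\operatorname{supp}\nu\subseteq\operatorname{supp}\nu'$. Theorem 1(a), applied to exact updating from $\nu'$, gives under every policy
$$\mathbb E_\nu\|\nu^{h_\ell}-\nu'^{\,h_\ell}\|\le\tfrac14\|\nu-\nu'\|.\tag{8}$$

*Step 1: bounding $\Lambda$ by $\Sigma$.* Take $\nu,\nu'$ of full support and $\ell\le j\le H$. From both beliefs, run the first $\ell$ steps of an optimal policy for $\nu$. The expected rewards of these steps differ by at most $\ell\|\nu-\nu'\|$. The two laws of $h_\ell$ differ by at most $\|\nu-\nu'\|$. Comparing continuation values by (8) gives
$$V^j(\nu)-V^j(\nu')\le(\ell+\Lambda/4+\Sigma)\|\nu-\nu'\|.$$
This extends to all beliefs by continuity, and it is immediate for $j<\ell$. Hence
$$\Lambda\le\ell+\Lambda/4+\Sigma.\tag{9}$$

*Step 2: a nearly best state in $R$.* Starting from $R$, repeatedly add every state from which all actions enter the current set with positive probability. Any states left over would form a holdable set missing $R$, so there are none. Thus any policy enters $R$ within $N$ steps with probability at least $m^N$, conditionally on any past. The expected entrance time is at most $B=Nm^{-N}$.

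Fix $j\le H$, write $V=V^j$, and let $x\in R$ maximize $V(\delta_x)$. Conditioning on the entrance time, history and state gives
$$\max V\le B+V(\delta_x).\tag{10}$$

*Step 3: bounding $\Sigma$ by $\Lambda$.* We have $V\le V^{j+i}\le V+i$ and $(1-\gamma^i)V\le i$. The Bellman equation for $V^{j+i}$ then gives
$$\mathbb E_\nu V(\beta_i)\le V(\nu)+2i\ \text{ for every policy},\qquad \mathbb E_\nu V(\beta_i)\ge V(\nu)-i\ \text{ for some policy}.\tag{11}$$

Let $\nu$ minimize $V$. Some state has $\nu$-mass at least $1/N$, and $x$ is reachable from it. So some action sequence of length $i<N$ achieves $\mathbb P_\nu(S_i=x)\ge1/B$. Play this sequence, followed by the $\ell$-step policy that the second part of (11) supplies for $\delta_x$.

Given $h_i$ and $S_i=x$, inequality (8) applies to the pair $(\delta_x,\beta_i)$. With (10), it yields
$$\mathbb E_\nu[V(\beta_{i+\ell})\mid S_i=x]\ge V(\delta_x)-\ell-\Lambda/4\ge\max V-B-\ell-\Lambda/4 .$$
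Since $V-\min V\ge0$, the first part of (11) now gives
$$2(N+\ell)\ge\mathbb E_\nu[V(\beta_{i+\ell})-\min V]\ge\frac1B\big(\max V-\min V-B-\ell-\Lambda/4\big).$$
Therefore $\Sigma\le2B(N+\ell)+B+\ell+\Lambda/4$. Combining this with (9) gives $\Lambda\le8B(N+\ell)$.

*Step 4: action values.* By Lemma 1, one exact update at most doubles the expected distance between two beliefs of full support. The comparison of Step 1, applied to one step with a fixed action, shows that $Q_t(\cdot,a)$ has Lipschitz constant at most $1+2\Lambda+\Sigma$. Hence
$$\kappa\le2(1+3\Lambda)\le50\,Nm^{-N}(N+\ell).\qquad∎$$

### A.5 Proposition 3

**Part (a).** Take a position $(X,Y)$, states $x\in X$ and $y\in Y$, and any action $a$. Since $\mathfrak d(T_a)>0$, the two states have a common successor $s$. Any observation with $Z_a(s,o)>0$ puts $s$ in both successor sets. Thus $W_1=\emptyset$.

Every holdable set contains a minimal holdable set $E$. By minimality, the states of $E$ reach one another under the actions that hold it. Fix $x\in E$ and its holding action $a$. Every state shares a successor with $x$ under $a$, and that successor lies in $E$. Hence $E\subseteq R$, and the model is weakly communicating.

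Finally, $2-\mathfrak d(Z_a)\ge1$, so $\rho<1$ implies $\mathfrak d(T_a)>0$ for every $a$.

**Part (b).** With positive observation kernels, no fallback occurs and the successor sets do not depend on the observation. Sets that intersect continue to intersect. So $W_n\ne\emptyset$ exactly when some product $T_{a_1}\cdots T_{a_n}$ has two rows with disjoint supports, that is, has Dobrushin coefficient zero. ∎
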